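# Reversibility and Exact Steady State of the Policy Gradient for Multi-Armed Bandits in Diffusion Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which distribution is sampled by the policy gradient stochastic differential equation (SDE) of Jia and Ouyang (2026). With $d\ge3$ arms, we show that the SDE is reversible if and only if all arms have the same volatility, with or without entropy regularization. For a common volatility and a positive temperature, the steady state is an explicit finite mixture of Gaussians under every constant learning rate. The long-run arm frequencies are then exactly a mixture of the intended Gibbs policy and the Gibbs policy at half the temperature. Consequently, the long-run reward increases with both the learning rate and the noise. For arbitrary volatilities, the total variation distance to the steady state is $\exp\{-(c+o(1))\log^2t\}$, and we determine $c$ using a Lyapunov function indexed by partitions of the arms. The same Gaussian mixture is also the exact steady state of a standard discrete-time algorithm.

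## 1. Introduction

The policy gradient method for multi-armed bandits (MAB) has mostly been analyzed as an optimizer. It finds the best arm under any constant learning rate (Mei et al. 2024, Jia and Ouyang 2026), and its regret is logarithmic when that rate is small (Baudry et al. 2025, Lattimore 2026a,b, Jia and Ouyang 2026). These analyses control the reward noise through inequalities. With a constant learning rate, however, a noisy gradient method is also a sampler. It is natural to ask whether it satisfies detailed balance, as Langevin dynamics does, and what it samples.

We study this question in the diffusion environment. Arm $a\in\{1,\dots,d\}$, $d\ge2$, has reward rate $\mu_a$ and variance rate $s_a=\sigma_a^2>0$, and $\bar s=\max_a s_a$. The policy is
$$
\pi_a(\boldsymbol\phi)=\frac{e^{\phi_a}}{Z(\boldsymbol\phi)},\qquad Z(\boldsymbol\phi)=\sum_{b=1}^de^{\phi_b}.
$$
Let $\mathbf e_a$ be the unit vectors and $\mathbf e=\sum_a\mathbf e_a$. Put $J=\operatorname{diag}\{\boldsymbol\pi\}-\boldsymbol\pi\boldsymbol\pi^\top$ and $G=(I-\boldsymbol\pi\mathbf e^\top)\operatorname{diag}\{\sigma_a\sqrt{\pi_a}\}$. For a learning rate $\ell>0$ and a temperature $\lambda\ge0$, consider
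$$
d\boldsymbol\phi_t=\ell J(\boldsymbol\pi_t)(\boldsymbol\mu-\lambda\boldsymbol\phi_t)\,dt+\ell G(\boldsymbol\pi_t)\,d\mathbf B_t,\qquad \boldsymbol\pi_t=\boldsymbol\pi(\boldsymbol\phi_t).\tag{1}
$$
For $\lambda=0$, this is the SDE of Lattimore (2026a) and Jia and Ouyang (2026). A positive $\lambda$ restores the entropy bonus $-\lambda\log\pi_{A_t}\,dt$ of the framework from which the latter paper derives it (Wang et al. 2020, Jia and Zhou 2022). The drift is then $\ell$ times the gradient of $\boldsymbol\mu^\top\boldsymbol\pi-\lambda\sum_a\pi_a\log\pi_a$, whose maximizer is the Gibbs policy $\mathbf p=\boldsymbol\pi(\boldsymbol\mu/\lambda)$.

We prove that, for $d\ge3$, (1) is reversible exactly when the $s_a$ have a common value $s$. The reversing measure is the Boltzmann weight one would expect, multiplied by $Z^2$. When $\lambda>0$, this factor makes the steady state explicit. In particular, for every $\ell>0$,
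$$
\lim_{t\to\infty}\mathbb E[\pi_a(\boldsymbol\phi_t)]=\frac{p_a+(e^{v}-1)p_a^2}{1+(e^{v}-1)|\mathbf p|^2},\qquad v=\frac{\ell s}{2\lambda},\tag{2}
$$
where $|\cdot|$ is the Euclidean norm. Thus reward noise *cools* the policy, by at most a factor of two in temperature. For arbitrary volatilities, we show that the distance to the steady state is
$$
\exp\Big\{-\Big(\frac{d-1}{d}\,\frac{\lambda}{\ell\bar s}+o(1)\Big)\log^2t\Big\}.
$$

With exact gradients, the regularized policy gradient converges exponentially fast (Mei et al. 2020, Chen et al. 2026). Our rate shows that this has no counterpart in total variation under any positive amount of reward noise. With noisy gradients, Labbi et al. (2026) bound the last-iterate error of a projected algorithm with small steps. Fabbricatore and Palyulin (2022) describe the policy gradient as a drift–diffusion and interpret the learning rate as a temperature.

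Constant-step stochastic gradient descent is in general not reversible (Chaudhari and Soatto 2018). Its steady state is known through small-step expansions (Dieuleveut et al. 2020) or in special models (Ziyin et al. 2023). To our knowledge, the reversibility, the steady state, and the ergodic rate of (1) have not been identified before. Table 1 summarizes the comparison.

**Table 1. Results on the long-run behavior of the softmax policy gradient.**

| Literature | Temperature | Gradient | Learning rate | Conclusion |
|---|---|---|---|---|
| *Panel A: Continuous time* | | | | |
| Lattimore (2026a) | $\lambda=0$ | Noisy | $O(1/\log T)$ | Regret bound |
| Jia and Ouyang (2026) | $\lambda=0$ | Noisy | Any constant | A.s. convergence; logarithmic regret for small $\ell$ |
| Chen et al. (2026) | $\lambda>0$ | Exact | Gradient flow | Exponential convergence |
| **This paper** | $\lambda\ge0$ | Noisy | Any constant | Criterion for reversibility |
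| | $\lambda>0$ | Noisy | Any constant | Exact law (common volatility); sharp rate (any volatilities) |
| *Panel B: Discrete time* | | | | |
| Mei et al. (2020) | $\lambda>0$ | Exact | Small | Exponential convergence |
| Mei et al. (2024) | $\lambda=0$ | Noisy | Any constant | A.s. convergence |
| Labbi et al. (2026) | $\lambda>0$ | Noisy, projected | Small | Error bound |
| **This paper** | $\lambda>0$ | Noisy, two samples | $\ell<2/\lambda$ | Exact law (Gaussian rewards, common variance) |

Section 2 states and proves the results, and Section 3 concludes. The E-Companion treats log-linear policies and the two-arm case with unequal volatilities.

## 2. Main Results

Because $J\boldsymbol\phi=J\log\boldsymbol\pi$, the coefficients of (1) are smooth and bounded, so there is a unique nonexplosive strong solution. The sum $\mathbf e^\top\boldsymbol\phi_t$ is conserved and does not affect the policy. We therefore work on $H=\{\boldsymbol\phi:\mathbf e^\top\boldsymbol\phi=0\}$, and write $\Pi$ for the orthogonal projection onto $H$.

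With $\mathbf u_a=\mathbf e_a-\boldsymbol\pi$, the generator is
$$
\mathcal Lf=\ell(\boldsymbol\mu-\lambda\boldsymbol\phi)^\top J\nabla f+\frac{\ell^2}{2}\operatorname{tr}(Q\nabla^2f),\qquad Q=GG^\top=\sum_as_a\pi_a\mathbf u_a\mathbf u_a^\top .
$$
As in Jia and Ouyang (2026), we use
$$
J=\sum_a\pi_a\mathbf u_a\mathbf u_a^\top=\sum_{a<b}\pi_a\pi_b(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top,\qquad Q\preceq\bar sJ.\tag{3}
$$

The matrix $Q$ is positive definite on $H$, so the transition kernel $P_t$ has a positive continuous density. Hence, if an invariant probability exists, it is unique. In that case convergence in total variation and the ergodic theorem hold from every initial point (Khasminskii 2012, Chapter 4).

### 2.1. Reversibility and common volatility

We call (1) *reversible* if $\mathcal L$ is symmetric on $C_c^\infty(H)$ with respect to a smooth positive density $\rho$, not necessarily integrable (cf. Kent 1978). By integration by parts, this means $\mathcal Lf=\frac{\ell^2}{2\rho}\operatorname{div}(\rho Q\nabla f)$, that is,
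$$
\frac\ell2\big(\operatorname{div}Q+Q\nabla\log\rho\big)=J(\boldsymbol\mu-\lambda\boldsymbol\phi).\tag{4}
$$
Since $Q\mathbf e=\mathbf 0$, these derivatives may be computed in $\mathbb R^d$.

**Lemma 1.** *With $\mathbf s=(s_1,\dots,s_d)^\top$, we have $\operatorname{div}Q=-2Q\boldsymbol\pi-J^2\mathbf s$.*

*Proof.* The gradient of $\pi_a$ is $\pi_a\mathbf u_a$, and the Jacobian of $\mathbf u_a$ is $-J$. Hence
$$
\operatorname{div}(\pi_a\mathbf u_a\mathbf u_a^\top)=\pi_a\mathbf u_a\big(|\mathbf u_a|^2-\operatorname{tr}J\big)-\pi_aJ\mathbf u_a .
$$
Here $|\mathbf u_a|^2-\operatorname{tr}J=2|\boldsymbol\pi|^2-2\pi_a=-2\mathbf u_a^\top\boldsymbol\pi$. Multiply by $s_a$, sum over $a$, and use $\sum_as_a\pi_a\mathbf u_a=J\mathbf s$. ∎

The vector $\ell J\mathbf s$ is the cross-covariance between the actor and the reward computed in the E-Companion of Jia and Ouyang (2026). For $d\ge3$, the next theorem shows that reversibility holds exactly when it vanishes.

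**Theorem 1.** *Let $\boldsymbol\mu\in\mathbb R^d$, $\ell>0$, and $\lambda\ge0$.*

*(i) If $s_1=\dots=s_d=s$, then (1) is reversible with respect to*
$$
\rho(\boldsymbol\phi)=Z(\boldsymbol\phi)^2\exp\Big\{\frac{2\boldsymbol\mu^\top\boldsymbol\phi-\lambda|\boldsymbol\phi|^2}{\ell s}\Big\}.\tag{5}
$$

*(ii) If $d\ge3$ and the $s_a$ are not all equal, then (1) is not reversible.*

*Proof.* Write $\rho=Z^2e^{2F/\ell}$. Since $\nabla\log Z=\boldsymbol\pi$, Lemma 1 turns (4) into
$$
Q\nabla F=J\mathbf g,\qquad \mathbf g=\boldsymbol\mu-\lambda\boldsymbol\phi+\tfrac\ell2J\mathbf s.\tag{6}
$$
In case (i), $Q=sJ$ and $J\mathbf s=\mathbf 0$, so $F=(\boldsymbol\mu^\top\boldsymbol\phi-\lambda|\boldsymbol\phi|^2/2)/s$ is a solution.

For (ii), relabel the arms so that $s_1\ne s_2$, and suppose that $F$ solves (6). Put
$$
r_a=1/s_a,\qquad R=\boldsymbol\pi^\top\mathbf r,\qquad S=\boldsymbol\pi^\top\mathbf s,\qquad \boldsymbol\xi=\nabla F.
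$$
We have $Q\boldsymbol\xi=J\mathbf z$, where $z_a=s_a(\xi_a-\boldsymbol\pi^\top\boldsymbol\xi)$. The kernel of $J$ is spanned by $\mathbf e$. Thus, for a scalar function $\zeta$,
$$
\xi_a-\boldsymbol\pi^\top\boldsymbol\xi=r_a(g_a-\zeta),\qquad \zeta=\frac1R\sum_a\pi_ar_ag_a ,
$$
where the second identity follows by averaging the first under $\boldsymbol\pi$. Define
$$
\widetilde F=\sum_ar_a\big(\mu_a\phi_a-\tfrac\lambda2\phi_a^2\big)+\tfrac\ell2\log Z-F.
$$
Since $r_a(J\mathbf s)_a=\pi_a-Sr_a\pi_a$, its derivative in a direction $\mathbf h\in H$ is
$$
\partial_{\mathbf h}\widetilde F=\frac\ell2S\sum_ah_ar_a\pi_a+\zeta\,\mathbf r^\top\mathbf h.\tag{7}
$$

We show that no function has these derivatives. Let
$$
\mathbf n=\mathbf e_1+\mathbf e_2-\frac2{d-2}\sum_{a\ge3}\mathbf e_a,\qquad \mathbf k=\mathbf e_1-\mathbf e_2,\qquad \alpha=\mathbf r^\top\mathbf n,
$$
and take $\boldsymbol\phi=t\mathbf n+y\mathbf k$. As $t\to\infty$, the policy converges exponentially fast to $(q,1-q,0,\dots,0)$, where $q=e^{2y}/(1+e^{2y})$. Locally uniformly in $y$, we therefore have $S\to S_q=qs_1+(1-q)s_2$, $R\to R_q=qr_1+(1-q)r_2$, and
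$$
\zeta+\lambda t\to\Gamma(y)=\frac{qr_1\mu_1+(1-q)r_2\mu_2+\big(qr_1-(1-q)r_2\big)\big(\frac\ell2(s_1-s_2)q(1-q)-\lambda y\big)}{R_q}.
$$
By (7), $\partial_{\mathbf n}\widetilde F+\lambda\alpha t\to\frac\ell2S_qR_q+\alpha\Gamma(y)$. Likewise, $\partial_{\mathbf k}\widetilde F+\lambda(r_1-r_2)t$ converges to a function of $y$. Integrate $d\widetilde F$ around the rectangle with corners $(t,0)$ and $(t+1,y)$, and let $t\to\infty$. For a constant $c_0$, this gives
$$
\tfrac\ell2S_qR_q+\alpha\Gamma(y)=c_0-\lambda(r_1-r_2)y,\qquad y\in\mathbb R.\tag{8}
$$

Suppose that $\lambda>0$. Then $\Gamma(y)\sim-\lambda|y|$ as $y\to\pm\infty$. So (8) forces both $\alpha=r_1-r_2$ and $\alpha=r_2-r_1$, contradicting $r_1\ne r_2$.

Suppose that $\lambda=0$. Multiplying (8) by $2R_q/\ell$ shows that
$$
S_qR_q^2+\alpha(s_1-s_2)q(1-q)\big(qr_1-(1-q)r_2\big)
$$
is affine in $q$. Its cubic and quadratic coefficients, divided by $s_1-s_2$, must vanish:
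$$
(r_1-r_2)^2-\alpha(r_1+r_2)=0,\qquad (r_1-r_2)(2r_2-r_1)+\alpha(r_1+2r_2)=0 .
$$
Eliminating $\alpha$ gives $2r_1r_2(r_1-r_2)=0$, again a contradiction. ∎

**Remark 1.** On $H$ we have $Z=\prod_a\pi_a^{-1/d}$. So for $\lambda=0$, the measure (5) becomes the improper Dirichlet measure $\prod_a\pi_a^{\alpha_a-1}\,d\boldsymbol\pi$ on the simplex, with
$$
\alpha_a=\frac{2(\Pi\boldsymbol\mu)_a}{\ell s}-\frac2d .
$$
These parameters sum to $-2$, so the mass is infinite, as almost sure convergence to the best arm requires. Dirichlet invariant laws also arise for the stochastic replicator dynamics, which is a different SDE (Hofbauer and Imhof 2009).

### 2.2. Exact steady state under arbitrary constant learning rate

From now on let $\lambda>0$. For $v>0$, let $\gamma_v$ be the Gaussian law $\mathcal N(\Pi\boldsymbol\mu/\lambda,v\Pi)$ on $H$. Let $m_v$ be the probability measure proportional to $Z^2\gamma_v$. Write $\mu^\star=\max_a\mu_a$ and $\mathcal R_T=\mathbb E\int_0^T(\mu^\star-\boldsymbol\mu^\top\boldsymbol\pi_t)\,dt$.

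**Theorem 2.** *Suppose that $s_a\equiv s$. Let $\ell>0$ be arbitrary, and put $v=\ell s/(2\lambda)$. The unique invariant probability of (1) is*
$$
m_v=\sum_{a,b=1}^dw_{ab}\,\mathcal N\Big(\Pi\big(\boldsymbol\mu/\lambda+v\mathbf e_a+v\mathbf e_b\big),\,v\Pi\Big),\qquad w_{ab}=\frac{p_ap_b\,e^{v\mathbf 1_{\{a=b\}}}}{1+(e^v-1)|\mathbf p|^2},\tag{9}
$$
*and $\int\pi_a\pi_b\,dm_v=w_{ab}$. From every initial point, $\mathbb E\boldsymbol\pi_T$ and, almost surely, $\frac1T\int_0^T\boldsymbol\pi_t\,dt$ converge to*
$$
\bar{\boldsymbol\pi}=(1-\theta)\,\boldsymbol\pi(\boldsymbol\mu/\lambda)+\theta\,\boldsymbol\pi(2\boldsymbol\mu/\lambda),\qquad\theta=\frac{(e^v-1)|\mathbf p|^2}{1+(e^v-1)|\mathbf p|^2}.\tag{10}
$$
*Unless all means are equal, $\lim_{T\to\infty}\mathcal R_T/T$ is strictly decreasing in $\ell$ and in $s$.*

*Proof.* Completing the square in (5) shows that $\rho\,d\boldsymbol\phi$ is proportional to $m_v$. Thus $\int\mathcal Lf\,dm_v=0$ for all $f\in C_c^\infty(H)$. For a well-posed martingale problem, this implies invariance (Echeverría's theorem; Ethier and Kurtz 1986, Theorem 4.9.17).

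Expand $Z^2=\sum_{a,b}e^{\phi_a+\phi_b}$. Tilting $\gamma_v$ by $e^{\phi_a+\phi_b}$ shifts its mean by $v\Pi(\mathbf e_a+\mathbf e_b)$. Since $|\Pi(\mathbf e_a+\mathbf e_b)|^2=2+2\cdot\mathbf 1_{\{a=b\}}-4/d$,
$$
\int e^{\phi_a+\phi_b}\,d\gamma_v=C\,p_ap_b\,e^{v\mathbf 1_{\{a=b\}}},
$$
with $C$ independent of $a$ and $b$. This proves (9). Moreover, $\pi_a\pi_bZ^2=e^{\phi_a+\phi_b}$, so $\int\pi_a\pi_b\,dm_v=w_{ab}$.

Summing over $b$ shows that $\int\pi_a\,dm_v$ is the right-hand side of (2). This equals $\bar\pi_a$, because $p_a^2/|\mathbf p|^2=\pi_a(2\boldsymbol\mu/\lambda)$. The two convergence statements follow from ergodicity.

Finally, $\mathcal R_T/T\to\mu^\star-\boldsymbol\mu^\top\bar{\boldsymbol\pi}$. The map $\beta\mapsto\boldsymbol\mu^\top\boldsymbol\pi(\beta\boldsymbol\mu)$ has derivative $\boldsymbol\mu^\top J\boldsymbol\mu>0$, so the second policy in (10) earns more than the first. Its weight $\theta$ is strictly increasing in $v$. ∎

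When the Gibbs policy itself is the target, the bias can be removed exactly without reducing the learning rate.

**Corollary 1.** *In the setting of Theorem 2, charge the selected arm the penalty $\frac{\ell s}2\pi_{A_t}\,dt$. That is, replace $\boldsymbol\mu$ in (1) by $\boldsymbol\mu-\frac{\ell s}2\boldsymbol\pi_t$. Then $\mathbb E\boldsymbol\pi_t\to\mathbf p$ for every $\ell>0$.*

*Proof.* The solution $F$ of (6) acquires the term $-\frac\ell2\log Z$, so the invariant law is proportional to $Z\gamma_v$. Under this law, the mean of $\pi_a$ is $\int e^{\phi_a}d\gamma_v\big/\int Z\,d\gamma_v=p_a$. ∎

**Remark 2.** Let $\chi=\int|\boldsymbol\pi|^2dm_v$ be the steady-state probability that two draws from the current policy coincide. Theorem 2 gives
$$
\frac{\chi}{1-\chi}=e^v\,\frac{|\mathbf p|^2}{1-|\mathbf p|^2}.
$$
Along bandits with $|\mathbf p|\to0$, the policy therefore passes from diffuse to nearly deterministic at $v=\log(1/|\mathbf p|^2)$, within a window of bounded width. For $d$ identical arms, the critical learning rate is $2\lambda(\log d)/s$.

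A relative entropy penalty toward a reference policy amounts to replacing $\boldsymbol\mu$ by $\boldsymbol\mu+\lambda\log\boldsymbol\pi^{\rm ref}$. So (2) also holds with $p_a\propto\pi^{\rm ref}_ae^{\mu_a/\lambda}$.

### 2.3. Sharp convergence rate under arbitrary volatilities

We now allow unequal volatilities, so reversibility is no longer available. Put
$$
v=\frac{\ell\bar s}{2\lambda},\qquad\kappa=\sqrt{\frac d{d-1}},\qquad\mathbf x=\boldsymbol\phi-\frac{\Pi\boldsymbol\mu}\lambda .
$$
In these coordinates the drift is $-\ell\lambda J\mathbf x$, and
$$
\pi_a=\frac{p_ae^{x_a}}{\sum_bp_be^{x_b}}\ge p_a\,e^{x_a-\max_bx_b}.\tag{11}
$$
Positive constants $C$ and $c'$ may change from line to line. They never depend on the state or on time.

The obvious Lyapunov function $e^{c|\mathbf x|^2}$ fails for $d\ge3$. When two arms share the lead, their fluctuations produce an Itô term of order one, while the restoring drift on the other arms is exponentially small. We remove that term by averaging over clusters of arms. The idea of summing exponentials over a combinatorial family comes from the subset Lyapunov function of Jia and Ouyang (2026).

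For a partition $\mathcal P$ of the arms, let $\Pi_{\mathcal P}$ be the orthogonal projection that averages the coordinates within each block. Let $k(\mathcal P)$ be $d$ minus the number of blocks.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. Set $\delta=\varepsilon/(4\sqrt{2d})$, $c=(1-\varepsilon)/v$, and $\eta_k=\delta^{2(d-k)}$ for $0\le k\le d-1$. Define*
$$
N_{\mathcal P}=\frac{|\Pi_{\mathcal P}\mathbf x|^2}{1-\eta_{k(\mathcal P)}},\qquad W_{\mathcal P}=e^{cN_{\mathcal P}/2},\qquad W=\sum_{\mathcal P}W_{\mathcal P}.
$$
*Then $W\ge e^{c|\mathbf x|^2/2}$, $|\nabla W|+|\nabla^2W|\le C(1+|\mathbf x|^2)W$, and*
$$
\mathcal LW\le C-We^{-(\kappa+\varepsilon)|\mathbf x|}\qquad\text{on }H.\tag{12}
$$

*Proof.* The first two claims are immediate, and it suffices to prove (12) for large $|\mathbf x|$. Let $N^\star=\max_{\mathcal P}N_{\mathcal P}$. The partition into singletons gives $N^\star\ge|\mathbf x|^2/(1-\eta_0)$. Call $\mathcal P$ *active* if $N_{\mathcal P}\ge(1-\eta_0)N^\star$.

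Fix an active $\mathcal P$, and write $k=k(\mathcal P)$ and $\mathbf w=\Pi_{\mathcal P}\mathbf x$. Since $N_{\mathcal P}\ge|\mathbf x|^2$,
$$
|\mathbf x-\mathbf w|^2\le\eta_k|\mathbf x|^2\le\delta^2|\mathbf x|^2,\qquad|\mathbf w|^2\ge|\mathbf x|^2/2 .\tag{13}
$$
In particular, $\mathcal P$ has at least two blocks.

We first show that these blocks are well separated. Let $a$ and $b$ lie in different blocks $B$ and $B'$, and let $\mathcal P'$ be obtained by merging them. Then
$$
|\mathbf w|^2-|\Pi_{\mathcal P'}\mathbf x|^2=\frac{|B||B'|}{|B|+|B'|}(w_a-w_b)^2\le\frac d4(w_a-w_b)^2 .
$$
On the other hand, $N_{\mathcal P'}\le N_{\mathcal P}/(1-\eta_0)$ and $\eta_0\le\eta_k\le\eta_{k+1}/4$. Therefore
$$
|\Pi_{\mathcal P'}\mathbf x|^2\le\frac{1-\eta_{k+1}}{(1-\eta_0)(1-\eta_k)}|\mathbf w|^2\le\Big(1-\frac{\eta_{k+1}}2\Big)|\mathbf w|^2 .
$$
Combining these bounds with (13) and $\eta_k=\delta^2\eta_{k+1}$ yields
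$$
(w_a-w_b)^2\ge\frac{\eta_{k+1}}d|\mathbf x|^2,\qquad\big|(x_a-x_b)-(w_a-w_b)\big|\le\sqrt{2\eta_k}\,|\mathbf x|\le\frac\varepsilon4|w_a-w_b|.\tag{14}
$$

Next we apply the generator. Put $c_k=c/(1-\eta_k)$, so that $vc_k\le1-\varepsilon/2$. The gradient of $W_{\mathcal P}$ is $c_k\mathbf wW_{\mathcal P}$, and its Hessian is $(c_k\Pi_{\mathcal P}+c_k^2\mathbf w\mathbf w^\top)W_{\mathcal P}\succeq0$. We may therefore use (3), together with $\ell^2\bar s/2=\ell\lambda v$. Pairs within a block contribute zero. Writing $\sum'$ for the sum over pairs $a<b$ in different blocks, we obtain
$$
\mathcal LW_{\mathcal P}\le\ell\lambda c_kW_{\mathcal P}{\sum}'\pi_a\pi_b\Big[-(x_a-x_b)(w_a-w_b)+vc_k(w_a-w_b)^2+2v\Big].
$$
By (14), each bracket is at most $2v-\frac\varepsilon4(w_a-w_b)^2$. For large $|\mathbf x|$ this is at most $-c'|\mathbf x|^2$.

Now choose $a$ in the block $B$ on which $\mathbf w$ is largest, and $b$ in the block on which it is second largest. With $j=|B|$, the Cauchy–Schwarz inequality gives
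$$
w_a-w_b\le\frac1j\sum_{i\in B}w_i-\frac1{d-j}\sum_{i\notin B}w_i\le\sqrt{\frac d{j(d-j)}}\,|\mathbf w|\le\kappa|\mathbf x| .
$$
By (11) and (13), $\pi_a\pi_b\ge c'e^{-(\kappa+4\delta)|\mathbf x|}$. Since $4\delta\le\varepsilon$, every active partition satisfies
$$
\mathcal LW_{\mathcal P}\le-c'|\mathbf x|^2e^{-(\kappa+\varepsilon)|\mathbf x|}W_{\mathcal P}.
$$

A maximizing partition is active and has $W_{\mathcal P}\ge c'W$. An inactive partition satisfies
$$
|\mathcal LW_{\mathcal P}|\le C(1+|\mathbf x|^2)W_{\mathcal P}\le C(1+|\mathbf x|^2)e^{-c\eta_0|\mathbf x|^2/2}\,W.
$$
Summing over all partitions proves (12). ∎

We use the following case of Douc et al. (2009, Section 3). Suppose that a diffusion has a positive continuous transition density. Suppose also that a $C^2$ function $W\ge1$ satisfies $\mathcal LW\le-\psi(W)+C\mathbf 1_K$, where $K$ is compact and $\psi$ is positive, increasing, concave, and differentiable, with $\psi'\to0$ at infinity. Then there is an invariant probability $m$, and
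$$
\|P_t(\mathbf x,\cdot)-m\|_{\rm TV}\le\frac{C\,W(\mathbf x)}{\psi(\Psi^{-1}(t))},\qquad\Psi(u)=\int_1^u\frac{dw}{\psi(w)}.\tag{15}
$$

In Lemma 2 we have $|\mathbf x|\le\sqrt{(2/c)\log W}$. Hence the hypothesis holds with
$$
\psi(u)=\tfrac12u\,e^{-b_\varepsilon\sqrt{\log u}}\quad(u\ge u_0),\qquad b_\varepsilon=(\kappa+\varepsilon)\sqrt{\frac{2v}{1-\varepsilon}},\tag{16}
$$
where $u_0$ is large and $\psi$ is extended to $[1,u_0]$ by its tangent line. In particular, (1) has a unique invariant probability $m$ for any volatilities.

For the lower bound, we compare a tail of $m$ with the distance the process can travel by time $t$. This general strategy follows Hairer (2009) and Brešar and Mijatović (2024). Relabel the arms so that $s_d=\bar s$, and write
$$
y=-x_d,\qquad\mathbf z=\Big(x_b-\frac y{d-1}\Big)_{b<d}.
$$
For a function of $y$ alone,
$$
\mathcal Lf=-\ell\lambda\pi_d\,(y+\boldsymbol\pi^\top\mathbf x)f'+\frac{\ell^2}2Q_{dd}f'',\qquad\bar s\pi_d(1-\pi_d)^2\le Q_{dd}\le\bar s\pi_d .\tag{17}
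$$
We also have, on all of $H$,
$$
\pi_d\le Ce^{-\kappa^2y},\qquad y+\boldsymbol\pi^\top\mathbf x=\sum_b\pi_b(x_b-x_d)\ge-C.\tag{18}
$$
The first bound holds because $\max_{b<d}x_b\ge y/(d-1)$. The second holds because $\pi_b\le Ce^{x_b-x_d}$ and $ue^u$ is bounded below.

**Lemma 3.** *The invariant probability satisfies $\liminf_{r\to\infty}r^{-2}\log m(y\ge r)\ge-\kappa^2/(2v)$.*

*Proof.* Fix $\beta>1/v$, and put $f(y)=e^{\beta\kappa^2y^2/2}$ and $\delta=\min\{1/4,(\beta v-1)/2\}$. Consider the region
$$
\mathcal C=\{y\ge y_0,\ |\mathbf z|\le\delta y\},
$$
where $y_0$ is a large constant. On $\mathcal C$ we have $y+\boldsymbol\pi^\top\mathbf x\le y+\max_bx_b\le(\kappa^2+\delta)y$. So for $y_0$ large, (11), (17), and (18) give
$$
\pi_d\ge e^{-4y},\qquad\mathcal Lf\ge\ell\lambda\beta\kappa^2y^2\pi_df\,\big[\beta v\kappa^2(1-\pi_d)^2-\kappa^2-\delta\big]\ge2\pi_df\quad\text{on }\mathcal C.\tag{19}
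$$

We next subtract a term from $f$ so that the difference is positive only where $|\mathbf z|\le\delta y$. Let $\mathcal L^\circ$ be the generator of the bandit formed by arms $1,\dots,d-1$, with state $\mathbf z$. Let $U(\mathbf z)$ be its Lyapunov function from Lemma 2 with $\varepsilon=1/2$. If $d=2$, then $\mathbf z=\mathbf 0$, and we take $U=1$ and $\mathcal L^\circ=0$. In either case, for some $c_1>0$,
$$
U\ge e^{c_1|\mathbf z|^2},\qquad\mathcal L^\circ U\le C-Ue^{-2|\mathbf z|}.
$$
Define
$$
g(y)=f(y)e^{-c_1\delta^2y^2},\qquad V=f(y)-g(y)U(\mathbf z),\qquad D=\{y>y_0,\ V>0\}.
$$
The lower bound on $U$ shows that $D\subseteq\mathcal C$.

Let $\boldsymbol\pi^\circ$ be $\boldsymbol\pi$ conditioned on the first $d-1$ arms. The matrices $J$ and $Q$ are polynomials in $\boldsymbol\pi$, so replacing $\boldsymbol\pi$ by $\boldsymbol\pi^\circ$ changes them by $O(\pi_d)$. After this replacement, the generator leaves $y$ fixed and acts on $\mathbf z$ as $\mathcal L^\circ$. Using the derivative bounds in Lemma 2, we obtain
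$$
\mathcal L(gU)\le g\Big[C-Ue^{-2|\mathbf z|}+C\pi_d(1+|\mathbf x|)^3U\Big].
$$
On $\mathcal C$ we have $e^{-2|\mathbf z|}\ge e^{-y/2}$, $\pi_d\le Ce^{-y}$, and $|\mathbf x|\le Cy$. Enlarging $y_0$, we therefore get $\mathcal L(gU)\le Cg\le\pi_df$ there. Together with (19), this gives
$$
\mathcal LV\ge\pi_df\ge e^{-4y}V\qquad\text{on }D.
$$

Choose a closed ball $K\subset D$ on which $V\ge f(y_0)+1$. Such a ball exists around any point with $\mathbf z=\mathbf 0$ and $y$ large. For large $r$, let $\omega=e^{-4r}$, and let $\tau$ be the exit time from the bounded set $D\cap\{y<r\}$. By ellipticity, $\tau$ is finite almost surely.

Started in $K$, the process $e^{-\omega(t\wedge\tau)}V(\mathbf x_{t\wedge\tau})$ is a bounded submartingale. At time $\tau$, either $V\le f(y_0)$, or $y_\tau=r$ and $V\le f(r)$. Optional stopping yields
$$
\mathbb E_{\mathbf x}\big[e^{-\omega\tau};\,y_\tau=r\big]\ge1/f(r),\qquad\mathbf x\in K.
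$$

The coefficients of (1) are bounded. So there is $t_0\in(0,1]$ such that, from any state, $y$ moves by less than one during $[0,t_0]$ with probability at least $1/2$. By invariance and the strong Markov property,
$$
m(y\ge r-1)=\int m(d\mathbf x)\,\mathbb E_{\mathbf x}\int_0^\infty\omega e^{-\omega t}\mathbf 1_{\{y_t\ge r-1\}}\,dt\ \ge\ \frac{m(K)\,t_0}{2e}\,\frac{e^{-4r}}{f(r)} .
$$
Here $m(K)>0$ because the transition density is positive. Take logarithms, let $r\to\infty$, and then let $\beta\downarrow1/v$. ∎

**Theorem 3.** *Let $\lambda>0$ and $\ell>0$, and let the means and the positive volatilities be arbitrary. Then (1) has a unique invariant probability $m$, and for every initial point $\boldsymbol\phi_0\in H$,*
$$
\lim_{t\to\infty}\frac{\log\|P_t(\boldsymbol\phi_0,\cdot)-m\|_{\rm TV}}{\log^2t}=-\frac{d-1}d\cdot\frac\lambda{\ell\bar s}.
$$

*Proof.* The right-hand side equals $-1/(2v\kappa^2)$. For the function in (16), $\log\Psi(u)\sim b_\varepsilon\sqrt{\log u}$ and $\log\psi(u)\sim\log u$. Hence $\log\psi(\Psi^{-1}(t))\sim b_\varepsilon^{-2}\log^2t$. The upper bound follows from (15) by letting $\varepsilon\downarrow0$.

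For the lower bound, let $Y=e^{\kappa^2y}$. By (17) and (18), there is a constant $C_1$ such that $\mathcal LY\le C_1$ and $d\langle Y\rangle_t\le C_1Y_t\,dt$. Put
$$
M_t=\frac1{1+t}\exp\Big\{\frac{Y_t}{C_1(1+t)}\Big\}.
$$
By Itô's formula, the drift of $M$ is at most
$$
M_t\Big[-\frac1{1+t}-\frac{Y_t}{C_1(1+t)^2}+\frac1{1+t}+\frac{Y_t}{2C_1(1+t)^2}\Big]\le0 .
$$
Thus $M$ is a nonnegative supermartingale.

Define $r_t$ by $e^{\kappa^2r_t}=C_1(1+t)\log^3t$, so that $r_t\sim\kappa^{-2}\log t$. Markov's inequality and Lemma 3 give, respectively,
$$
\mathbb P(y_t\ge r_t)\le M_0(1+t)e^{-\log^3t},\qquad m(y\ge r_t)\ge\exp\Big\{-(1+o(1))\frac{\log^2t}{2v\kappa^2}\Big\}.
$$
The first probability is negligible compared with the second. Their difference is a lower bound for the total variation distance. ∎

The exponent does not depend on the means, and among the volatilities only the largest enters. Since the rate is integrable in $t$, the regret in Theorem 2 satisfies $\mathcal R_T=(\mu^\star-\boldsymbol\mu^\top\bar{\boldsymbol\pi})T+O(1)$. A larger learning rate thus buys a better steady state at the price of slower convergence to it.

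### 2.4. Discrete-time policy gradient algorithm

The law $m_v$ is also exact in discrete time. Consider REINFORCE with two samples per round, each serving as the baseline for the other. This is the leave-one-out estimator of Kool et al. (2019), which Ahmadian et al. (2024) use with a regularized reward.

In round $n$, draw $A_n$ and $A_n'$ independently from $\boldsymbol\pi(\boldsymbol\phi_n)$, and observe conditionally independent rewards $Y_n$ and $Y_n'$. The update is
$$
\boldsymbol\phi_{n+1}=\boldsymbol\phi_n+\frac\ell2\big(\mathbf e_{A_n}-\mathbf e_{A_n'}\big)\Big[Y_n-Y_n'-\lambda\log\frac{\pi_{A_n}(\boldsymbol\phi_n)}{\pi_{A_n'}(\boldsymbol\phi_n)}\Big].\tag{20}
$$
Its conditional mean increment is the drift of (1).

**Theorem 4.** *Suppose that arm $a$ has reward law $\mathcal N(\mu_a,s)$ and that $0<\ell\lambda<2$. Put*
$$
v=\frac{\ell s}{\lambda(2-\ell\lambda)}.
$$
*Then the chain (20) is reversible with respect to the Gaussian mixture $m_v$ in (9). From every $\boldsymbol\phi_0\in H$, its law converges to $m_v$ in total variation, and the ergodic theorem holds. In particular, the long-run arm frequencies are given by (10) with this value of $v$.*

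*Proof.* Let $K_{ab}$ be the transition kernel given that the pair $(a,b)$ is drawn. The kernel $K_{aa}$ is the identity. For $a\ne b$, the update leaves the component of $\mathbf x=\boldsymbol\phi-\Pi\boldsymbol\mu/\lambda$ orthogonal to $\mathbf e_a-\mathbf e_b$ unchanged. It maps $X=x_a-x_b$ to
$$
X'=(1-\ell\lambda)X+\ell\sqrt{2s}\,\xi,\qquad\xi\sim\mathcal N(0,1).
$$
Under $\gamma_v$, the variable $X\sim\mathcal N(0,2v)$ is independent of the orthogonal component. Our choice of $v$ gives $\operatorname{Var}X'=2v$. Hence the centered Gaussian pair $(X,X')$ is exchangeable, and $\gamma_v(d\boldsymbol\phi)K_{ab}(\boldsymbol\phi,d\boldsymbol\phi')$ is symmetric.

The pair $(a,b)$ is drawn with probability $e^{\phi_a+\phi_b}/Z^2$. So the transition kernel $P$ satisfies
$$
m_v(d\boldsymbol\phi)P(\boldsymbol\phi,d\boldsymbol\phi')\ \propto\ \sum_{a,b}e^{\phi_a+\phi_b}\,\gamma_v(d\boldsymbol\phi)K_{ab}(\boldsymbol\phi,d\boldsymbol\phi').
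$$
Each term is symmetric, because $K_{ab}$ conserves $\phi_a+\phi_b$. This proves reversibility.

For convergence, view the pairs as edges of a graph on the arms. Prescribe the first $n$ pairs so that this graph is connected. Applying the corresponding kernels to $\boldsymbol\phi_0$ gives a Gaussian law on $H$. Since each kernel preserves $\gamma_v$, its covariance is $v(I-TT^\top)$, where $T$ is the product of the matrices
$$
I-\tfrac{\ell\lambda}2(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top .
$$
Each of these symmetric matrices fixes the vectors orthogonal to $\mathbf e_a-\mathbf e_b$ and strictly shortens all others. By connectedness, $T^\top$ strictly shortens every nonzero vector of $H$, so the Gaussian law is nondegenerate.

For the actual chain, restricting to this sequence of pairs only multiplies the law of the noises by a positive density. The restricted law of $\boldsymbol\phi_n$ is therefore equivalent to Lebesgue measure. In particular, the chain is irreducible and aperiodic. Such a chain with an invariant probability converges in total variation, and satisfies the ergodic theorem, from almost every initial point (Roberts and Rosenthal 2004, Theorem 4 and Fact 5). By the absolute continuity just proved, both conclusions extend to every initial point, provided that the graph of drawn pairs almost surely becomes connected.

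We prove this by induction on $d$, the one-arm chain being constant. If the graph never becomes connected, there is a nonempty proper set $B$ of arms such that no drawn pair joins $B$ to $B^c$, and infinitely many drawn pairs lie in $B$. Call this event $E_B$, and write $Z_B=\sum_{a\in B}e^{\phi_a}$.

Until a joining pair is drawn, $\sum_{a\notin B}\phi_a$ is conserved. Hence $Z_{B^c}\ge c_2$ for a constant $c_2>0$ that depends only on $\boldsymbol\phi_0$. Given that a pair meets $B$, it lies inside $B$ with probability
$$
\frac{Z_B}{Z_B+2Z_{B^c}}\le\frac{Z_B}{Z_B+2c_2}.
$$
In that case $(\phi_a)_{a\in B}$ takes one step of the $|B|$-arm chain. Pairs inside $B^c$ do not move it. Therefore
$$
\mathbb P(E_B)\le\mathbb E\prod_{k\ge0}\frac{\widetilde Z_k}{\widetilde Z_k+2c_2},
$$
where $\widetilde Z_k$ is the value of $Z_B$ along the $|B|$-arm chain. By the induction hypothesis, that chain visits a compact set infinitely often. So the product vanishes almost surely. ∎

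The proof also explains the factor $Z^2$. It is the normalizing constant for drawing a pair of arms, and the update conserves the weight of the pair that was drawn.

## 3. Concluding Remarks

Under a common volatility, the policy gradient for MAB is a reversible sampler. At a positive temperature, the effect of a constant learning rate on its steady state is therefore known exactly and can be undone exactly. Unequal volatilities destroy reversibility once there are three arms, yet the sharp convergence rate keeps the same form.

Two questions remain. First, we have no formula for the steady state when $d\ge3$ and the volatilities differ. Section EC.2 suggests that a large learning rate then favors the least volatile arm. Second, Theorem 4 relies on two samples per round and on Gaussian rewards, and we do not claim an exact law for the single-sample algorithm.

## Electronic Companion

### EC.1. Log-Linear Policies with Normalized Features

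Let the features $\mathbf f_1,\dots,\mathbf f_d\in\mathbb R^n$ have equal norms and affinely span $\mathbb R^n$. Suppose that $\mu_a=\boldsymbol\vartheta^\top\mathbf f_a$ and $s_a\equiv s$. Take $\pi_a=e^{\mathbf w^\top\mathbf f_a}/Z(\mathbf w)$, and put
$$
\bar{\mathbf f}=\sum_a\pi_a\mathbf f_a,\qquad\mathbf u_a=\mathbf f_a-\bar{\mathbf f},\qquad\Sigma=\sum_a\pi_a\mathbf u_a\mathbf u_a^\top .
$$
The counterpart of (1) is
$$
d\mathbf w_t=\ell\,\Sigma\,(\boldsymbol\vartheta-\lambda\mathbf w_t)\,dt+\ell\sqrt s\,\Sigma^{1/2}d\mathbf B_t .
$$

**Proposition EC.1.** *Let $\lambda>0$ and $v=\ell s/(2\lambda)$. This SDE is reversible, and its invariant probability $m$ is proportional to $Z^2\,\mathcal N(\boldsymbol\vartheta/\lambda,vI)$. Moreover,*
$$
\int\pi_a\,dm\ \propto\ p_a\sum_bp_b\,e^{-v|\mathbf f_a-\mathbf f_b|^2/2}.
$$

*Proof.* Since $\sum_a\pi_a\mathbf u_a=\mathbf 0$, the computation in Lemma 1 gives $\operatorname{div}\Sigma=\sum_a\pi_a|\mathbf u_a|^2\mathbf u_a$. Now $|\mathbf u_a|^2=|\mathbf f_a|^2-|\bar{\mathbf f}|^2-2\mathbf u_a^\top\bar{\mathbf f}$, and the first two terms do not depend on $a$. Hence
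$$
\operatorname{div}\Sigma=-2\Sigma\bar{\mathbf f}=-\Sigma\nabla\log Z^2,
$$
which gives the analog of (4). The SDE is elliptic and has coefficients of linear growth, so invariance follows as in Theorem 2.

The Gaussian integral of $e^{\mathbf w^\top(\mathbf f_a+\mathbf f_b)}$ is proportional to $p_ap_be^{v|\mathbf f_a+\mathbf f_b|^2/2}$. The sum $|\mathbf f_a+\mathbf f_b|^2+|\mathbf f_a-\mathbf f_b|^2$ is constant, so summing over $b$ completes the proof. ∎

Thus the noise reweights the Gibbs policy by its own Gaussian kernel density estimate in feature space.

### EC.2. Two Arms with Unequal Volatilities

The monotonicity in Theorem 2 needs a common volatility. Let $d=2$, and write $y=\phi_1-\phi_2$, $q=e^y/(1+e^y)$, $\Delta=\mu_1-\mu_2$, and $\varsigma(y)=(1-q)s_1+qs_2$. Then (1) becomes
$$
dy=2\ell q(1-q)(\Delta-\lambda y)\,dt+2\ell\sqrt{q(1-q)\varsigma(y)}\,dB .
$$
Its invariant density is proportional to
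$$
\frac1{q(1-q)\varsigma(y)}\exp\Big\{\int_0^y\frac{\Delta-\lambda u}{\ell\,\varsigma(u)}\,du\Big\}.
$$

For $y>0$ we have $1/\varsigma(y)=1/s_2+O(e^{-y})$. So the density is comparable to $\exp\{y+(\Delta y-\lambda y^2/2)/(\ell s_2)\}$, uniformly in $\ell\ge1$. The half-line $y>0$ therefore has mass of order $\sqrt\ell\,e^{\ell s_2/(2\lambda)}$. By symmetry, the half-line $y<0$ has mass of order $\sqrt\ell\,e^{\ell s_1/(2\lambda)}$. Bounded intervals have bounded mass.

Consequently, if $s_1>s_2$, the long-run frequency of arm 2 tends to one as $\ell\to\infty$, whatever the means are.
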